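\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fw}{\mathsf{F}}
\newcommand{\Bk}{\mathsf{B}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\title{The Greedy Policy of Q-learning with UCB Exploration\\ Is Not Sample Efficient for Infinite-Horizon MDP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When Q-learning is stopped, the policy one normally keeps is the greedy policy of its table. Dong et al.~\cite{dong} proved that, in a discounted MDP, Q-learning with UCB exploration is $\epsilon$-optimal at all but $\tilde O(\frac{SA}{\epsilon^2(1-\gamma)^7})$ steps. Their guarantee evaluates an agent that goes on learning. We ask whether the greedy policy is also good when it is frozen, and show that it need not be. There are two-action MDPs with at most $1/(1-\gamma)$ states in which, under any tie-breaking rule, it loses a constant fraction of the optimal value at $2^{\Omega(1/(1-\gamma))}$ steps. We also prove an upper bound that matches this up to a constant in the exponent, for every number of states. In particular, for fixed $\gamma$, freezing turns the rate $\epsilon^{-2}$ into $\epsilon^{-\Theta(1/(1-\gamma))}$. Finally, we show that the unmodified algorithm does store a good stationary policy: playing actions in proportion to its visit counters has polynomial sample complexity, with rate $\epsilon^{-2}$.
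\end{abstract}

\section{Introduction}

A reinforcement learning algorithm is expected to do two things. It should collect high reward while it interacts with an unknown Markov Decision Process (MDP), and it should leave behind a policy that can be used once learning stops. For Q-learning, the natural candidate for this policy is the one that is greedy for the current table.

In episodic problems the two requirements are closely tied, because each episode is a rollout of the current greedy policy. In infinite-horizon problems without a simulator, the table changes along a single trajectory, and two performance measures are in use. The \emph{sample complexity of exploration} \cite{kakade,strehl} counts the steps at which the algorithm itself, including all its future updates, is more than $\epsilon$ from optimal at the current state. The second measure counts the steps at which the current \emph{stationary} policy is more than $\epsilon$ from optimal there. We call it the \emph{frozen sample complexity}. Zhang, Zhou and Ji~\cite{zhang} use this measure, and Ji and Li~\cite{jili} use the corresponding notion of regret. Both design algorithms that change their policy rarely. Ji and Li also remark that no formal conversion between the two kinds of regret is available.

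The UCB Q-learning algorithm of Dong, Wang, Chen and Wang~\cite{dong}, adapted from \cite{jin}, may change its policy at every step. It improved on Delayed Q-learning \cite{strehl} by giving up delayed updates. Its guarantee, like later guarantees for it and its variants \cite{liusu,wei,yang}, concerns the running agent. This leaves a basic question: \emph{if the algorithm has been acting near-optimally for a long time, has it learned a near-optimal greedy policy?}

We show that the answer is no, and we quantify the failure. Let $R=\lceil\frac1{1-\gamma}\ln\frac{3}{\epsilon(1-\gamma)}\rceil$ be the effective horizon used in \cite{dong}, and put
\[
\Gamma=\max_{1\le \ell\le S}\binom{R}{\ell}.
\]
The frozen sample complexity of the greedy policy is at most $\Gamma\cdot\tilde O(\frac{SA}{\epsilon^2(1-\gamma)^7})$, and in the worst case it is at least $\Gamma^{\Omega(1)}$. For $S\ge R$ we have $\Gamma=2^{\Theta(R)}$. To our knowledge, this is the first superpolynomial separation between the two measures for a standard algorithm.

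The cause is that the algorithm can change its action at a state between two visits that are only two steps apart. It then abandons a bad plan after a single failed attempt, whereas the frozen policy retries until the plan succeeds. Averaging over past actions removes this effect. We prove that the stationary policy obtained by normalizing the visit counters has polynomial frozen sample complexity. This needs no change to the algorithm and no extra memory.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} recalls the algorithm, states the three theorems and derives them from a few lemmas. Section~\ref{sec:disc} relates them to earlier work and draws a consequence for regret, and Section~\ref{sec:concl} concludes. The remaining proofs are in the appendices.

\section{Preliminary}\label{sec:prelim}

An MDP has $S$ states, $A\ge2$ actions, transition probabilities $p(s'|s,a)$, deterministic rewards $r(s,a)\in[0,1]$ and a discount factor $\gamma\in(1/2,1)$. The agent generates one trajectory $s_1,a_1,s_2,a_2,\dots$, and $\F_t$ is its history up to and including $s_t$. Throughout,
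\[
h=\frac1{1-\gamma},\qquad 0<\epsilon<h,\qquad 0<\delta\le\frac12,\qquad R=\Big\lceil h\ln\frac{3h}{\epsilon}\Big\rceil .
\]
Since $h>2$, we have $4^{-1/h}\le\gamma\le e^{-1/h}$, and hence $h\gamma^R\le\epsilon/3$. The notation $\tilde O$ hides factors polylogarithmic in $S$, $A$, $h$ and $h/\epsilon$.

For a stationary policy $\pi$, let $V^\pi(s)$ be its expected discounted reward from $s$. The optimal value functions are $V^*$ and $Q^*$. We write $\Delta(s,a)=V^*(s)-Q^*(s,a)\in[0,h]$ for the gap of an action, and $\Delta_t=\Delta(s_t,a_t)$. Let $P^\pi$ be the transition matrix of $\pi$, and let $\Delta^\pi(s)=\sum_a\pi(a|s)\Delta(s,a)$. The Bellman equations give
\begin{equation}\label{eq:pd}
V^*-V^\pi=\Delta^\pi+\gamma P^\pi(V^*-V^\pi).
\end{equation}

\begin{definition}
The \textbf{sample complexity of exploration} of an algorithm is the number of steps $t$ with
$V^*(s_t)-\E\big[\sum_{j\ge0}\gamma^jr(s_{t+j},a_{t+j})\mid\F_t\big]>\epsilon$.
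\end{definition}

\begin{definition}
For each $t$, let $\pi_t$ be a stationary policy determined by $\F_t$. The \textbf{frozen sample complexity} of $(\pi_t)$ is the number of steps $t$ with $V^*(s_t)-V^{\pi_t}(s_t)>\epsilon$.
\end{definition}

Both measures look only at the state the agent is in, so neither charges it for regions that it cannot reach.

\section{Main Results}\label{sec:main}

\subsection{Algorithm}

We study the algorithm of \cite{dong} without modification.

\begin{algorithm}[ht]
\caption{Infinite Q-learning with UCB \cite{dong}}\label{alg}
\begin{algorithmic}[1]
\State Let $\iota(k)=\ln\frac{SA(k+1)(k+2)}{\delta}$, $\ \alpha_k=\frac{H+1}{H+k}$, $\ b_k=4\sqrt2\,h\sqrt{H\iota(k)/k}$.
\State Set $Q(s,a),\hat Q(s,a)\gets h$ and $N(s,a)\gets0$ for all $(s,a)$.
\For{$t=1,2,\dots$}
\State Play $a_t\in\arg\max_a\hat Q(s_t,a)$ and observe $s_{t+1}$.
\State $N(s_t,a_t)\gets N(s_t,a_t)+1$, $\ k\gets N(s_t,a_t)$.
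\State $Q(s_t,a_t)\gets(1-\alpha_k)Q(s_t,a_t)+\alpha_k\big[r(s_t,a_t)+b_k+\gamma\max_a\hat Q(s_{t+1},a)\big]$.
\State $\hat Q(s_t,a_t)\gets\min\{\hat Q(s_t,a_t),Q(s_t,a_t)\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

Dong et al.\ take $H=\ln(h/\epsilon_1)/\ln(1/\gamma)$ with $\epsilon_1=\epsilon/(24RM\ln h)$, where $M\ge10$ is a logarithmic factor. Then $\epsilon_1\le\epsilon/(160h)$, so $H\ge h\log_4(160h^2/\epsilon)$. We use only the consequences
\[
H\ge\max\{2h,R/2\},\qquad H=\tilde O(h).
\]

Let $Q_t,\hat Q_t,N_t$ be the tables at the beginning of step $t$. Put $\hat V_t(s)=\max_a\hat Q_t(s,a)$ and $N_t(s)=\sum_aN_t(s,a)$. Define
\[
\alpha_k^i=\alpha_i\prod_{j=i+1}^k(1-\alpha_j),\qquad \beta_k=\sum_{i=1}^k\alpha_k^ib_i .
\]
Suppose that $(s,a)$ was played at steps $t_1<\dots<t_k$ before step $t$, with $k\ge1$. Since $\alpha_1=1$,
\begin{equation}\label{eq:Q}
Q_t(s,a)=r(s,a)+\beta_k+\gamma\sum_{i=1}^k\alpha_k^i\hat V_{t_i}(s_{t_i+1}).
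\end{equation}
The next lemma is proved in Appendix~\ref{app:rates}. Its first part is from \cite{jin}.

\begin{lemma}\label{lem:rates}
(a) $\sum_{i\le k}\alpha_k^i=1$, $\ \max_i\alpha_k^i\le 2H/k$, and $\sum_{k\ge i}\alpha_k^i\le1+1/H$.

(b) The sequences $b_k$ and $\beta_k$ are strictly decreasing, $b_k\le\beta_k\le2b_k$, and $k\beta_k$ is increasing.
\end{lemma}

\subsection{Frozen Sample Complexity}

Our main result is a lower bound. It holds for every tie-breaking rule, including rules that are randomized or depend on the history.

\begin{theorem}\label{thm:lower}
Let $L\ge1$ and $m\ge2$ be integers with $51m\le h\sqrt H$, and let $S\ge4L+2$. There is an MDP with $S$ states and two actions on which Algorithm~\ref{alg} has the following property with probability at least $1-\delta$. There are at least $m^L$ steps $t$ at which every stationary policy $\pi$ that is greedy for $\hat Q_t$ satisfies
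\[
V^*(s_t)-V^\pi(s_t)\ \ge\ L\gamma^{3Lm}.
\]
These steps are among the first $O\big(Sh^2H\ln\frac{ShH}{\delta}\big)\cdot(m+1)^{L-1}$ steps.
\end{theorem}

Different choices of $L$ and $m$, listed in Appendix~\ref{app:cor}, give the following.

\begin{corollary}\label{cor}
Each statement below holds with probability at least $1-\delta$ on some two-action MDP.
\begin{enumerate}
\item[(i)] If $h\ge20$, the greedy policy loses more than $h/40$ at $2^{\lfloor h/6\rfloor}$ or more steps. The MDP has at most $h$ states.
\item[(ii)] For fixed $\gamma$ and all small enough $\epsilon$, the frozen sample complexity of the greedy policy is at least $\frac12\epsilon^{-h/12}$. The MDP has $O(h\ln\frac1\epsilon)$ states.
\item[(iii)] If $\epsilon\le1-\gamma$, $R\ge6400$ and $S\ge6$, it is at least $\Gamma^{c_0}$, where $c_0>0$ is an absolute constant. The MDP has $S$ states.
\end{enumerate}
\end{corollary}

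The second theorem shows that $\Gamma$ is the right quantity.

\begin{theorem}\label{thm:upper}
Suppose that ties are broken by a fixed order on the actions, and let $\hat\pi_t$ be the resulting greedy policy for $\hat Q_t$. On every MDP, with probability at least $1-\delta$, the frozen sample complexity of $(\hat\pi_t)$ is at most
\[
\Gamma\cdot\tilde O\left(\frac{SA\ln(1/\delta)}{\epsilon^2(1-\gamma)^7}\right).
\]
\end{theorem}

We always have $\Gamma\le2^R\le2(3h/\epsilon)^{h\ln2}$. So for fixed $\gamma$, the best exponent of $1/\epsilon$ in a bound that is polynomial in $S$ and $A$ lies between $h/12$ and $2+h\ln2$.

The third theorem concerns the \emph{count policy} $\bar\pi_t(a|s)=N_t(s,a)/N_t(s)$, which we take to be uniform when $N_t(s)=0$.

\begin{theorem}\label{thm:count}
There is an integer $K=\tilde O\big(\frac{SA\ln(1/\delta)}{\epsilon^2(1-\gamma)^7}\big)$ such that, on every MDP and for every tie-breaking rule, with probability at least $1-\delta$,
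\[
\sum_{s:\ V^*(s)-V^{\bar\pi_t}(s)>\epsilon}N_t(s)<K\qquad\text{for all }t .
\]
In particular, $\bar\pi_t$ is $\epsilon$-optimal at every state with $N_t(s)\ge K$, and the frozen sample complexity of $(\bar\pi_t)$ is at most $SK$.
\end{theorem}

We first explain why the guarantee of \cite{dong} does not transfer to the greedy policy. The usual argument says that a bad policy soon leads the agent to a poorly known action, which can happen only a limited number of times. Now consider a state with two actions. The first tries to pass a gate and, on failure, returns to the same state. The second gives up. A frozen policy that prefers the first action passes the gate with certainty. An agent that alternates between the actions gets only one attempt. With $L$ gates in a row, the agent is exponentially less likely than its frozen policy to see what lies behind the last gate.

Two obstacles arise in making Algorithm~\ref{alg} behave in this way. First, the alternation must come from strict preferences, and must last exponentially long, although the entries of $Q$ are noisy and depend on each other. We place a buffer state between any two gates and keep its bonus large enough that its $\hat Q$-value stays exactly $h$. The entries at a gate are then deterministic functions of their own counters. Second, the gates are visited at exponentially different rates, but they must all alternate during the same period. We use the rewards as timers, chosen so that all gates leave their initial value at nearly the same time.

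Section~\ref{sec:instance} describes the instance, and Section~\ref{sec:lemmas} states the key lemmas. The theorems are proved in Sections~\ref{sec:p1}--\ref{sec:p3}.

\subsection{A Hard Instance}\label{sec:instance}

Fix $L,m,S$ as in Theorem~\ref{thm:lower} and $A=2$. This determines the sequence $\beta_k$. Define
\[
n_L=\min\{k:\beta_k<1\},\qquad n_i=(m+1)^{L-i}n_L\quad(1\le i\le L),\qquad \theta=\frac1{18m}.
\]
By Lemma~\ref{lem:rates}(b), $n_L=O(h^2H\ln\frac{ShH}{\delta})$, and we can choose $\kappa>0$ with
\begin{equation}\label{eq:kappa}
2\kappa<\min\Big\{1-\beta_{n_L},\ \ \theta\beta_{n_1},\ \ \min_{1\le k\le2n_1}(\beta_k-\beta_{k+1})\Big\}.
\end{equation}

The MDP has \emph{gates} $x_1,\dots,x_L$, \emph{buffers} $u_0,\dots,u_L$ and a \emph{corridor} $z_1,\dots,z_{2L+1}$. Any further states are absorbing and unreachable. The initial state is $u_0$. The actions are $\Fw$ (forward) and $\Bk$ (back). We specify the rewards through the costs $c=1-r$, with the conventions $x_{L+1}=z_1$ and $z_{2L+2}=u_0$.
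\begin{center}
\begin{tabular}{llll}
\hline
state & action & cost & next state\\
\hline
$u_0$ & either & $0$ & $x_1$\\
$x_i$, $1\le i\le L$ & $\Fw$ & $\beta_{n_i}+2\kappa$ & $u_i$\\
$x_i$, $1\le i\le L$ & $\Bk$ & $\beta_{n_i}+\kappa$ & $u_0$\\
$u_i$, $1\le i\le L$ & either & $0$ & $x_{i+1}$ with probability $1/m$, otherwise $x_i$\\
$z_j$ & either & $1$ & $z_{j+1}$\\
\hline
\end{tabular}
\end{center}
By \eqref{eq:kappa}, all rewards lie in $[0,1]$.

\begin{claim}\label{claim}
If $\pi$ plays $\Fw$ at every gate, then $V^*(u_0)-V^\pi(u_0)\ge L\gamma^{3Lm}$.
\end{claim}

\begin{proof}
Start at $u_0$ at time $0$. The policy that always plays $\Bk$ pays $c(x_1,\Bk)$ at odd times and nothing at even times. At odd times, $\pi$ is at a gate or in the corridor, so it pays at least $c(x_1,\Bk)$.

Let $\sigma$ be the time at which $\pi$ first reaches $z_1$. Each attempt at a gate takes two steps, so $\sigma$ is odd and $\E\sigma=1+2Lm$. The policy $\pi$ pays $1$ at each of the even times $\sigma+1,\sigma+3,\dots,\sigma+2L-1$. By Jensen's inequality, its discounted cost exceeds that of the first policy by at least $L\,\E\gamma^{\sigma+2L-1}\ge L\gamma^{2Lm+2L}\ge L\gamma^{3Lm}$.
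\end{proof}

\subsection{Key Lemmas}\label{sec:lemmas}

A \emph{round} is the part of the trajectory from one visit to $u_0$ until the next. The first lemma provides a period in which all gates alternate, like the rotors of a rotor-router walk \cite{rotor}. It is proved in Appendix~\ref{app:alt}.

\begin{lemma}\label{lem:alt}
Let $J=\lceil\log_2(4/\delta)\rceil$. On the MDP of Section~\ref{sec:instance}, with probability at least $1-\delta/2$, there are steps $T_0\le T_1\le3Sn_1+1$ with the following properties.
\begin{enumerate}
\item[(i)] Throughout $[T_0,T_1]$, each gate has a unique greedy action, and consecutive visits to a gate use different actions.
\item[(ii)] At least $J$ rounds start at or after step $T_0$ and reach $z_1$ by step $T_1$.
\end{enumerate}
\end{lemma}

The upper bounds rest on a version of the weighted error bound of Dong et al.\ \cite[Lemma~2]{dong}. Following them, call $(w_t)_{t\ge1}$ a \emph{$(C,1)$-sequence} if $0\le w_t\le1$ and $\sum_tw_t\le C$. We need the bound simultaneously for all such sequences and without a term linear in $C$. Appendix~\ref{app:gap} gives a proof along their lines.

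\begin{lemma}\label{lem:gap}
On every MDP, with probability at least $1-\delta/2$, the following holds for all integers $C\ge1$ and all $(C,1)$-sequences:
\[
\sum_{t\ge1}w_t\Delta_t\le\Phi(C):=72h^2\sqrt{HSAC\iota(C)}.
\]
\end{lemma}

Set $\eta=\epsilon/(4h)$, and let $K$ be the least positive integer with $\Phi(K)\le\eta K$. This condition reads $K\ge288^2h^6HSA\iota(K)/\epsilon^2$. Hence $K$ has the order stated in Theorem~\ref{thm:count}, and
\begin{equation}\label{eq:K}
\Phi(K)\le\eta K,\qquad \epsilon K\ge8Sh^3\ln(2S/\delta).
\end{equation}

The agent agrees with its frozen policy until it first revisits a state. The next lemma bounds what is lost by looking only at that part of a trajectory. The proof uses Lawler's loop erasure \cite{lawler}.

\begin{lemma}\label{lem:loop}
Let $y_0,y_1,\dots$ be a time-homogeneous Markov chain on $S$ states with a fixed initial state, and let $\phi\ge0$ be a function on the states. Then
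\[
\sum_{j<R}\E\,\phi(y_j)\le\Gamma\sum_{j<R}\E\big[\phi(y_j)\,I[y_0,\dots,y_j\text{ are distinct}]\big].
\]
\end{lemma}

\begin{proof}
The weight of a path is the product of its transition probabilities. A \emph{loop} at $y$ is a path of positive length from $y$ to $y$ with no visit to $y$ in between. The total weight of all loops at $y$ is a return probability, so it is at most $1$.

Take a path $(y_0,\dots,y_j)$ with $j<R$. Put $\omega_0=y_0$. As long as $\omega_i\ne y_j$, let $\omega_{i+1}$ be the state that follows the last visit to $\omega_i$. This yields distinct states $\omega=(\omega_0,\dots,\omega_\ell)$ with $\omega_\ell=y_j$. The original path consists of $k_0$ loops at $\omega_0$, a step to $\omega_1$, $k_1$ loops at $\omega_1$, and so on, ending with $k_\ell$ loops at $\omega_\ell$.

For given $\omega$ and $(k_0,\dots,k_\ell)$, the total weight of all such paths is at most the weight of $\omega$. The $k_i$ are nonnegative integers with $\sum_ik_i\le R-1-\ell$, so there are $\binom{R}{\ell+1}$ choices for them. This is at most $\Gamma$, because $\ell+1\le S$. Multiply by $\phi(\omega_\ell)$ and sum over $\omega$.
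\end{proof}

We also use a standard martingale inequality.

\begin{fact}\label{fact}
Let $(\mathcal G_k)$ be a filtration, let $Y_k\in[0,1]$ be $\mathcal G_{k+1}$-measurable, and let $\lambda\in(0,1]$. With probability at least $1-\delta'$, for all $n$,
\[
(1-\lambda/2)\sum_{k\le n}\E[Y_k\mid\mathcal G_k]\le\sum_{k\le n}Y_k+\frac{\ln(1/\delta')}{\lambda}.
\]
\end{fact}

\begin{proof}
By convexity, $\E[e^{-\lambda Y_k}|\mathcal G_k]\le\exp(-(1-e^{-\lambda})\E[Y_k|\mathcal G_k])$. Also $1-e^{-\lambda}\ge\lambda(1-\lambda/2)$. So $\exp\big(\lambda\sum_{k\le n}((1-\lambda/2)\E[Y_k|\mathcal G_k]-Y_k)\big)$ is a nonnegative supermartingale starting at $1$. Apply Ville's inequality.
\end{proof}

\subsection{Proof for Theorem \ref{thm:lower}}\label{sec:p1}

\begin{proof}
Call a round \emph{armed} if, when it starts, $\Fw$ is the unique greedy action at every gate. Call it \emph{straight} if it begins with $u_0,x_1,u_1,x_2,\dots,x_L,u_L,z_1$.

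Whether a round is armed is known when it starts. Given the history at that time, the round is straight with probability at most $m^{-L}$. So the probability that $J$ or more of the first $m^L$ armed rounds are straight is at most
\begin{equation}\label{eq:straight}
\binom{m^L}{J}m^{-LJ}\le\frac1{J!}\le2^{1-J}\le\frac\delta2 .
\end{equation}
Here a round that never occurs counts as not straight.

Now assume the conclusion of Lemma~\ref{lem:alt}, and take one of the $J$ rounds in part (ii). Playing $\Bk$ at a gate ends a round, so this round plays only $\Fw$ at gates. By part (i), it therefore visits each gate exactly once, which means that it is straight. The row $\hat Q(x_i,\cdot)$ does not change between the start of the round and its visit to $x_i$. So $\Fw$ was already the unique greedy action at $x_i$ when the round started, and the round is armed.

Thus at least $J$ rounds that start before $T_1$ are both armed and straight. Outside the event bounded in \eqref{eq:straight}, this forces more than $m^L$ armed rounds to start before $T_1$. Claim~\ref{claim} applies at the first step of each of them. The bound on the time follows from $T_1\le3Sn_1+1$.
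\end{proof}

\subsection{Proof for Theorem \ref{thm:upper}}\label{sec:p2}

\begin{proof}
Let $\tilde\Delta(s,a)=\Delta(s,a)I[\Delta(s,a)>\eta]$ and $\tilde\Delta_t=\tilde\Delta(s_t,a_t)$. On the event of Lemma~\ref{lem:gap}, fewer than $K$ steps have $\Delta_t>\eta$, since the gaps of $K$ such steps would sum to more than $\eta K\ge\Phi(K)$. Applying the lemma to these steps gives
\begin{equation}\label{eq:clip}
\sum_{t\ge1}\tilde\Delta_t\le\eta K .
\end{equation}

Call step $t$ \emph{bad} if $V^*(s_t)-V^{\hat\pi_t}(s_t)>\epsilon$. Fix a bad step and condition on $\F_t$. Let $(y_j)$ be the Markov chain of $\hat\pi_t$ started at $s_t$, and let $\phi(s)=\tilde\Delta(s,\hat\pi_t(s))$. Iterating \eqref{eq:pd} $R$ times gives
\[
\epsilon<\eta h+h\gamma^R+\sum_{j<R}\E\,\phi(y_j)\le\frac{7\epsilon}{12}+\sum_{j<R}\E\,\phi(y_j).
\]
Algorithm~\ref{alg} changes the row of a state only when it acts in that state. So at its first visit to any state $s$ from step $t$ on, it plays $\hat\pi_t(s)$. It therefore follows each path of distinct states from $s_t$ with the same probability as $(y_j)$, and plays the action of $\hat\pi_t$ at the end of that path. By Lemma~\ref{lem:loop},
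\begin{equation}\label{eq:Z}
\E[Z_t\mid\F_t]\ge\frac{\epsilon}{3\Gamma},\qquad\text{where } Z_t=\sum_{j<R}\tilde\Delta_{t+j}\in[0,Rh].
\end{equation}

It remains to count bad steps, which we do in blocks as in \cite{strehl,dong}. Let $\tau_1$ be the first bad step, and let $\tau_{k+1}$ be the first bad step that is at least $\tau_k+R$. These are stopping times. Apply Fact~\ref{fact} with $\mathcal G_k=\F_{\tau_k}$, $Y_k=Z_{\tau_k}/(Rh)$, $\lambda=1$ and $\delta'=\delta/2$, setting $Y_k=0$ if $\tau_k=\infty$. The blocks $[\tau_k,\tau_k+R)$ are disjoint. By \eqref{eq:clip} and \eqref{eq:Z}, with probability at least $1-\delta$, every $n$ with $\tau_n<\infty$ satisfies
\[
\frac{n\epsilon}{3\Gamma}\le2\eta K+2Rh\ln\frac2\delta .
\]
The blocks cover all bad steps. So the number of bad steps is at most
\[
\Gamma\left(\frac{3RK}{2h}+\frac{6R^2h}{\epsilon}\ln\frac2\delta\right)=\Gamma\cdot\tilde O\left(\frac{SAh^7\ln(1/\delta)}{\epsilon^2}\right).\qedhere
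\]
\end{proof}

\subsection{Proof for Theorem \ref{thm:count}}\label{sec:p3}

The vector of visit counts is almost invariant under the count policy. Hence this policy cannot carry much mass from frequently visited states to rarely visited ones.

\begin{proof}
Let $\bar\gamma=1-\frac1{2h}$, so that $\gamma\le\bar\gamma^2$. Let $d=2h\ln(2S/\delta)$. View $N_t=(N_t(s))_s$ as a row vector. For each state $s'$,
\[
(N_tP^{\bar\pi_t})(s')=\sum_{\tau<t}p(s'|s_\tau,a_\tau),\qquad \sum_{\tau<t}I[s_{\tau+1}=s']\le N_t(s')+1 .
\]
Apply Fact~\ref{fact} to $Y_\tau=I[s_{\tau+1}=s']$, conditioning on the history up to $a_\tau$, with $\lambda=1/h$ and $\delta'=\delta/(2S)$. By a union bound, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:inv}
\bar\gamma\,(N_tP^{\bar\pi_t})(s')\le N_t(s')+d\qquad\text{for all }t\text{ and }s'.
\end{equation}

Assume \eqref{eq:inv} and the event of Lemma~\ref{lem:gap}. Fix $t$, and write $\pi=\bar\pi_t$ and $v=V^*-V^\pi\in[0,h]^S$. Define
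\[
\mathcal W=\Big\{\mu\in\mathbb R^S:\ 0\le\mu\le N_t,\ \sum_s\mu(s)\le K\Big\},\qquad G=\max_{\mu\in\mathcal W}\langle\mu,v\rangle .
\]
Take $\mu\in\mathcal W$. The weights $\mu(s_\tau)/N_t(s_\tau)$ for $\tau<t$, extended by zeros, form a $(K,1)$-sequence. Therefore
\[
\langle\mu,\Delta^\pi\rangle=\sum_{\tau<t}\frac{\mu(s_\tau)}{N_t(s_\tau)}\Delta_\tau\le\Phi(K).
\]
The coordinatewise minimum $\mu'=\min\{\bar\gamma\mu P^\pi,N_t\}$ also lies in $\mathcal W$. By \eqref{eq:inv}, $\bar\gamma\mu P^\pi\le\mu'+d$ in every coordinate. So $\gamma\langle\mu P^\pi,v\rangle\le\bar\gamma(G+dSh)$.

By \eqref{eq:pd}, these two estimates give $G\le\Phi(K)+\bar\gamma(G+dSh)$. With \eqref{eq:K},
\[
G\le2h\Phi(K)+2dSh^2\le\frac{\epsilon K}2+\frac{\epsilon K}2=\epsilon K .
\]
Suppose that the states with $v(s)>\epsilon$ had total count at least $K$. Then some $\mu\in\mathcal W$ of mass $K$ would be supported on them, which gives $G>\epsilon K$, a contradiction. This proves the first assertion.

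In particular, $\bar\pi_t$ can fail to be $\epsilon$-optimal at $s_t$ only if $N_t(s_t)<K$. This happens at most $K$ times for each state.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Comparison with previous results}

\textbf{The guarantee for the running agent.} Theorem~\ref{thm:lower} is consistent with the theorem of Dong et al. On the instances of Corollary~\ref{cor}(i), the agent is $\epsilon$-optimal at all but polynomially many steps, while on the same trajectory its greedy policy is far from optimal at exponentially many. The lower bounds of \cite{lattimore}, and of \cite{dong} for Delayed Q-learning, are polynomial and concern the running agent.

\textbf{Algorithms that switch rarely.} Zhang, Zhou and Ji~\cite{zhang} obtain frozen sample complexity $\tilde O(SAh^{5.5}/\epsilon^2)$, and $\tilde O(SAh^3/\epsilon^2)$ for very small $\epsilon$, with algorithms that update in stages. Their analysis, like that of \cite{jili}, uses that the policy seldom changes. Theorem~\ref{thm:lower} shows that this feature is more than a convenience of the analysis, since a standard optimistic algorithm without it has no polynomial guarantee. Theorem~\ref{thm:count} does not improve on their rates. Its point is that it needs no control of switching: the proof applies to any learner that satisfies Lemma~\ref{lem:gap}. The proof of Theorem~\ref{thm:upper} needs in addition only that the learner's stationary policy changes at no state other than the one just left.

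\textbf{Related ideas.} Schaul et al.~\cite{churn} observed that the greedy policy of deep Q-learning changes very quickly, and that this can help exploration. Our instance shows, in the tabular setting, that such changes can also hide a bad greedy policy from the agent. Normalizing a state-action occupation measure to obtain a stationary policy is classical \cite[Section~6.9]{puterman}. Theorem~\ref{thm:count} applies this idea to the counts of a single trajectory, with no assumption of mixing or communication.

\subsection{Extension to other settings}

\textbf{Regret.} Ji and Li~\cite{jili} define the regret as $\sum_{t\le T}(V^*-V^{\hat\pi_t})(s_t)$, with $\hat\pi_t$ the stationary policy in use at step $t$. Apply Theorem~\ref{thm:lower} with $L=m\ge3$, $h=3m^2$, $S=4m+2$, $\delta=1/4$ and any $\epsilon\ge e^{-m^2}$. Then $H=m^{O(1)}$, $\gamma^{3Lm}\ge1/4$ and $(m+1)^{m-1}\le em^{m-1}$. So at a horizon $T=m^{m+O(1)}$, with probability at least $3/4$, the regret is at least $m^{m+1}/4=T^{1-o(1)}$. Consequently, for no constant $a>0$ does Algorithm~\ref{alg} have regret $\mathrm{poly}(S,A,h,\ln T)\cdot T^{1-a}$ in this sense. This remains true if $\epsilon$ is tuned as a fixed negative power of $T$. In contrast, Lemma~\ref{lem:gap} gives $\sum_{t\le T}\Delta_t\le\Phi(T)$, which grows like $\sqrt{T\ln T}$.

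\textbf{Finite horizon MDP.} The episodic algorithm of \cite{jin} has one row for each pair of a state and a step, and no row is visited twice in an episode. Each episode is thus an exact rollout of the greedy policy at its start, and the two ways of evaluating it coincide. The separation is specific to the infinite-horizon algorithm.

\section{Conclusion}\label{sec:concl}

UCB Q-learning acts near-optimally at all but polynomially many steps, yet its greedy policy can be far from optimal at exponentially many. The worst-case price of freezing that policy is $\Gamma^{\Theta(1)}$, up to polynomial factors. The visit counters of the same run give a stationary policy that avoids this price.

Three questions remain. We have not determined the constant in the exponent. Our instance has rewards tuned to the bonus sequence and uses the fact that $\hat Q$ never exceeds $h$, so it does not cover variants without this truncation. Finally, we do not know whether the bound $SK$ in Theorem~\ref{thm:count} can be reduced to $\tilde O(K)$.

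\appendix

\section{Proof of Lemma \ref{lem:rates}}\label{app:rates}

(a) The first identity follows by induction from $\alpha_1=1$. Since $\alpha_k^{i+1}/\alpha_k^i=(H+i)/i>1$, the largest weight is $\alpha_k^k=\alpha_k\le2H/k$. Finally, $(H+k+1)\alpha_{k+1}^i=k\alpha_k^i$, so
\[
H\alpha_k^i=(H+k)\alpha_k^i-(H+k+1)\alpha_{k+1}^i .
\]
Summing over $k\ge i$ gives $H\sum_{k\ge i}\alpha_k^i\le(H+i)\alpha_i=H+1$.

(b) We have $k(\iota(k+1)-\iota(k))=k\ln(1+\frac2{k+1})<2<\iota(k)$. So $\iota(k)/k$, and hence $b_k$, is strictly decreasing. Now $\beta_1=b_1$ and $\beta_k=(1-\alpha_k)\beta_{k-1}+\alpha_kb_k$. By induction, $b_k\le\beta_k<\beta_{k-1}$ for $k\ge2$.

Put $q_0=0$ and $q_k=k\beta_k$. The same recursion reads
\[
q_k=\frac{k}{H+k}\,q_{k-1}+\frac{H}{H+k}\cdot\Big(1+\frac1H\Big)kb_k .
\]
This is a convex combination, and $kb_k$ is increasing. By induction, $q_{k-1}<q_k\le(1+1/H)kb_k$. This proves the two remaining claims. \qed

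\section{Proof of Lemma \ref{lem:alt}}\label{app:alt}

Let $\iota_0=\iota(1)=\ln(12S/\delta)$. Since $b_{n_L}\le\beta_{n_L}<1$ and $h\sqrt H\ge51m$,
\begin{equation}\label{eq:nL}
n_L>32h^2H\iota_0\ge32\cdot51^2m^2\iota_0\ge256\,\iota_0/\theta^2 .
\end{equation}
Define
\[
E_i=\sqrt{5\iota_0n_i/m},\qquad \rho_i=3\sqrt{5\iota_0/n_i},\qquad k_1=\lceil(1+2\theta)n_L\rceil,\qquad k_2=\lfloor(1+3\theta)n_L\rfloor .
\]
By \eqref{eq:nL}, we have $2\le E_i\le n_i/m$ and $E_L\le\theta n_L$. Using $n_{i-1}=(m+1)n_i\ge3n_i$, we also get
\begin{equation}\label{eq:rho}
m(E_{i-1}+E_i+2)\le3mE_{i-1}\le\rho_in_{i-1}\quad(2\le i\le L),
\qquad
\sum_{i=2}^L\rho_i\le\frac{3\sqrt5}{1-3^{-1/2}}\sqrt{\frac{\iota_0}{n_L}}\le\theta .
\end{equation}

\paragraph{The good event.} Generate the transitions from independent Bernoulli$(1/m)$ variables $\xi_{i,k}$, for $1\le i\le L$ and $k\ge1$. The $k$-th departure from $u_i$ goes to $x_{i+1}$ exactly when $\xi_{i,k}=1$. Put $X_i(n)=\sum_{k\le n}\xi_{i,k}$. Let $\mathcal E$ be the event that
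\begin{align}
&|X_i(n)-n/m|\le E_i\quad\text{for all }1\le i\le L\text{ and }0\le n\le2n_i,\label{eq:E1}\\
&X_L(k_2)-X_L(k_1)\ge J+1.\label{eq:E2}
\end{align}
By the maximal form of Bernstein's inequality, \eqref{eq:E1} fails for a given $i$ with probability at most
\[
2\exp\Big(-\frac{E_i^2}{4n_i/m+2E_i/3}\Big)\le2e^{-\iota_0}.
\]
The left side of \eqref{eq:E2} is binomial with mean $\nu\ge\theta n_L/(2m)=9\theta^2n_L\ge8\iota_0$, while $J+1\le2\iota_0\le\nu/2$. By Chernoff's bound, \eqref{eq:E2} fails with probability at most $e^{-\nu/8}\le e^{-\iota_0}$. Hence $\Pr[\mathcal E]\ge1-(2L+1)e^{-\iota_0}\ge1-\delta/2$. The rest of the proof is deterministic and takes place on $\mathcal E$.

\paragraph{Conservation of flow.} At a given step $t$, write $f_i=N_t(x_i,\Fw)$ and $g_i=N_t(x_i,\Bk)$. For $2\le i\le L$, the set $\{x_i,u_i\}$ is entered only by a success at $u_{i-1}$. It is left only by playing $\Bk$ at $x_i$ or by a success at $u_i$. Therefore
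\begin{equation}\label{eq:flow}
X_{i-1}(f_{i-1})-g_i-X_i(f_i)\in\{0,1\}.
\end{equation}
Indeed, the left side equals $\xi_{i-1,f_{i-1}}$ if $s_t=u_{i-1}$, equals $1$ if $s_t=x_i$, equals $1-\xi_{i,f_i}$ if $s_t=u_i$, and equals $0$ otherwise.

\begin{claim}\label{claim:inv}
At every step $t$ with $f_L\le k_2$, the following hold for all $1\le i\le L$.
\begin{enumerate}
\item[(a)] Either $f_i,g_i\le n_i$, or $n_i\le f_i\le g_i\le f_i+1$. Whenever the second alternative holds, the greedy action at $x_i$ is unique. It is $\Bk$ if $g_i=f_i$, and $\Fw$ if $g_i=f_i+1$.
\item[(b)] $f_i\le(1+4\theta)n_i$. If $f_L\ge k_1$, then also $f_i>n_i$.
\item[(c)] $\hat V_t(x_i)\ge h-6\theta\beta_{n_i}$.
\item[(d)] $\hat Q_t(s,a)=h$ for every buffer or corridor state $s$ and both actions $a$.
\end{enumerate}
\end{claim}

\begin{proof}
We use induction on $t$. The case $t=1$ is clear. Let $t>1$. Since $f_L$ is nondecreasing, we may assume (a)--(d) at all earlier steps.

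\emph{Proof of (a).} Both actions at a gate lead to buffers. By (d) at earlier steps, \eqref{eq:Q} and the monotonicity of $\beta$, for all $t'\le t$,
\begin{equation}\label{eq:gate}
\hat Q_{t'}(x_i,a)=\min\big\{h,\ h-c(x_i,a)+\beta_{N_{t'}(x_i,a)}\big\},
\end{equation}
where $\beta_0=\infty$. By \eqref{eq:kappa}, this entry equals $h$ if its count is less than $n_i$, and is less than $h$ otherwise.

If the second alternative held at step $t-1$, then playing the stated greedy action preserves it. If it did not hold, both counts were at most $n_i$ and one of them was smaller. Then any greedy action had count less than $n_i$, so the first alternative is preserved.

Now suppose that the second alternative holds at step $t$. By (b) at step $t-1$, we have $f_i\le2n_1$. By \eqref{eq:gate},
\[
\hat Q_t(x_i,\Fw)-\hat Q_t(x_i,\Bk)=\beta_{f_i}-\beta_{g_i}-\kappa .
\]
This is negative if $g_i=f_i$. By \eqref{eq:kappa}, it is positive if $g_i=f_i+1$.

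\emph{Proof of (b).} We go down from $i=L$, where $f_L\le(1+3\theta)n_L$. Suppose that $i\ge2$ and $f_i\le\lambda n_i$, where $\lambda\ge1$ and $\lambda+\rho_i\le1+4\theta$. By (a), $g_i\le\lambda n_i+1$. Let $f'=\min\{f_{i-1},2n_{i-1}\}$. By \eqref{eq:E1} and \eqref{eq:flow},
\[
\frac{f'}m-E_{i-1}\le X_{i-1}(f_{i-1})\le\lambda n_i\Big(1+\frac1m\Big)+E_i+2 .
\]
By \eqref{eq:rho}, $f'\le(\lambda+\rho_i)n_{i-1}<2n_{i-1}$. Hence $f_{i-1}=f'\le(\lambda+\rho_i)n_{i-1}$. Since $\sum_{i\ge2}\rho_i\le\theta$, the upper bound follows for all $i$.

For the lower bound, start from $f_L\ge(1+2\theta)n_L$. Suppose that $i\ge2$ and $f_i\ge\lambda n_i$ with $\lambda>1$. By (a), $g_i\ge f_i$. The upper bound lets us apply \eqref{eq:E1} to $f_{i-1}$ and $f_i$, so
\[
\frac{f_{i-1}}m+E_{i-1}\ge X_{i-1}(f_{i-1})\ge\lambda n_i\Big(1+\frac1m\Big)-E_i .
\]
Thus $f_{i-1}\ge(\lambda-\rho_i)n_{i-1}$. It follows that $f_i\ge(1+\theta)n_i$ for all $i$.

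\emph{Proof of (c).} If $g_i<n_i$, then $\hat V_t(x_i)=h$. Otherwise (a) and (b) give $n_i\le g_i\le(1+5\theta)n_i$. Since $k\beta_k$ is increasing, $\beta_{g_i}\ge(1-5\theta)\beta_{n_i}$. By \eqref{eq:gate} and \eqref{eq:kappa},
\[
\hat Q_t(x_i,\Bk)\ge h-5\theta\beta_{n_i}-\kappa\ge h-6\theta\beta_{n_i}.
\]

\emph{Proof of (d).} It suffices to show that $Q_t(s,a)\ge h$ when $k=N_t(s,a)\ge1$.

First let $s=u_j$, and put $i=\min\{j+1,L\}$. By (c) and (d), each successor of $u_j$ has had $\hat V$-value at least $h-6\theta\beta_{n_i}=h-\beta_{n_i}/(3m)$ at all earlier steps. If $j\ge1$, then $k\le f_j\le2n_j\le3mn_i$. If $j=0$, then $k\le f_1+g_1+1\le3n_1$. In both cases $\beta_k\ge\beta_{3mn_i}\ge\beta_{n_i}/(3m)$. So \eqref{eq:Q} gives
\[
Q_t(u_j,a)\ge1+\frac{\beta_{n_i}}{3m}+\gamma\Big(h-\frac{\beta_{n_i}}{3m}\Big)\ge h .
\]

Next let $s=z_j$. Then $k\le X_L(f_L)\le k_2/2+E_L<n_L$, so $\beta_k\ge1$ by the definition of $n_L$. The successor of $z_j$ has had $\hat V$-value $h$ at all earlier steps. So $Q_t(z_j,a)=\beta_k+\gamma h\ge h$.
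\end{proof}

We can now finish the proof of Lemma~\ref{lem:alt}. The bounds above show that, as long as $f_L\le k_2$, every state has count at most $3n_1$. So there is a last step $T_1$ with $f_L\le k_2$, and $T_1\le3Sn_1+1$. Let $T_0$ be the first step with $f_L\ge k_1$. By Claim~\ref{claim:inv}(b), the second alternative of Claim~\ref{claim:inv}(a) holds at every gate throughout $[T_0,T_1]$. This proves (i).

At step $T_1$ the agent plays $\Fw$ at $x_L$ for the $(k_2+1)$-th time. So the departures from $u_L$ numbered $k_1+1,\dots,k_2$ all occur between $T_0$ and $T_1$. By \eqref{eq:E2}, at least $J+1$ of them lead to $z_1$. These belong to different rounds, and all of these rounds except possibly the first start after $T_0$. This proves (ii). \qed

\section{Proof of Lemma \ref{lem:gap}}\label{app:gap}

For each pair $(s,a)$, draw in advance the independent next states $y_1,y_2,\dots$ that its successive plays will produce. Let
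\[
\zeta_k(s,a)=\sum_{i\le k}\alpha_k^i\big(V^*(y_i)-\E V^*(y_i)\big).
\]
By Lemma~\ref{lem:rates}(a), $\sum_i(\alpha_k^i)^2\le2H/k$. Hoeffding's inequality gives $\Pr[|\zeta_k(s,a)|>b_k]\le2e^{-32\iota(k)}\le e^{-\iota(k)}$. The sum of $e^{-\iota(k)}$ over all $(s,a)$ and $k\ge1$ is $\delta/2$. We assume from now on that $|\zeta_k(s,a)|\le b_k$ for all $s,a,k$.

Let $e_t=\hat V_t-V^*$. With the notation of \eqref{eq:Q},
\begin{equation}\label{eq:err}
(Q_t-Q^*)(s,a)=\beta_k+\gamma\zeta_k(s,a)+\gamma\sum_{i\le k}\alpha_k^ie_{t_i}(s_{t_i+1}),
\qquad 0\le\beta_k+\gamma\zeta_k(s,a)\le3b_k .
\end{equation}
By induction on $t$, it follows that $Q_t\ge\hat Q_t\ge Q^*$ and $e_t\ge0$. Define
\[
D_t=(\hat Q_t-Q^*)(s_t,a_t)=\Delta_t+e_t(s_t)\in[0,h].
\]
Let $W$ be the supremum of $\sum_tw_tD_t$ over all $(C,1)$-sequences. Then $W\le Ch$, and it suffices to show that $W\le\Phi(C)$. This is clear if $C<SA$, so let $C\ge SA$. Fix a $(C,1)$-sequence, and bound $\sum_tw_tD_t$ using $\hat Q_t\le Q_t$ and \eqref{eq:err}. There are three contributions.

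The steps with $N_t(s_t,a_t)=0$ contribute at most $SAh$.

Next, let $C_{s,a}$ be the total weight of the other steps at which $(s,a)$ is played. Since $b_k$ is decreasing and $w_t\le1$, the terms $3b_k$ contribute at most
\[
3\sum_{s,a}\int_0^{C_{s,a}}b_{\lceil x\rceil}\,dx\le24\sqrt2\,h\sqrt{H\iota(C)}\sum_{s,a}\sqrt{C_{s,a}}\le34h\sqrt{HSAC\iota(C)} .
\]

The remaining terms sum to $\gamma\sum_\tau w'_\tau e_\tau(s_{\tau+1})$, where
\[
w'_\tau=\sum_{t>\tau:\ (s_t,a_t)=(s_\tau,a_\tau)}w_t\,\alpha_{N_t(s_t,a_t)}^{N_\tau(s_\tau,a_\tau)+1}.
\]
By Lemma~\ref{lem:rates}(a), $w'_\tau\le1+1/H$ and $\sum_\tau w'_\tau\le C$. So $w'/(1+1/H)$, shifted by one step, is a $(C,1)$-sequence. Moreover,
\[
e_\tau(s_{\tau+1})\le D_{\tau+1}+(\hat V_\tau-\hat V_{\tau+1})(s_{\tau+1}).
\]
Each $\hat V_\tau(s)$ is nonincreasing in $\tau$ and lies in $[0,h]$. So the last term is nonnegative and sums over $\tau$ to at most $Sh$. The third contribution is therefore at most $\gamma(1+1/H)(W+Sh)$.

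Since $H\ge2h$, we have $\gamma(1+1/H)\le1-\frac1{2h}$. Taking the supremum over sequences and rearranging gives
\[
W\le2h\Big(2SAh+34h\sqrt{HSAC\iota(C)}\Big)\le72h^2\sqrt{HSAC\iota(C)},
\]
where the last step uses $C\ge SA$. \qed

\section{Proof of Corollary \ref{cor}}\label{app:cor}

(i) Take $m=2$, $L=\lfloor h/6\rfloor$ and $S=4L+2\le h$. Then $h\sqrt H\ge20\sqrt{40}>102$, and $L\gamma^{6L}\ge L/4>h/40$.

(ii) Take $m=2$, $L=\lfloor\frac h{12}\log_2\frac1\epsilon\rfloor$ and $S=4L+2$. For small $\epsilon$ we have $h\sqrt H\ge102$ and $L\ge2$. Then $L\gamma^{6L}\ge L\,4^{-6L/h}\ge L\epsilon>\epsilon$, and $2^L\ge\frac12\epsilon^{-h/12}$.

(iii) Take
\[
L=\Big\lfloor\min\Big\{\frac S6,\frac R{6400}\Big\}\Big\rfloor\ge1,\qquad m=\Big\lfloor\frac1{40}\sqrt{R/L}\Big\rfloor\ge2 .
\]
Then $4L+2\le S$ and $51m\le\sqrt{2R}\le h\sqrt H$. Also $3Lm\le R/1000$. Since $\epsilon\le1/h<1/2$, we have $R/h\le\ln(5h/\epsilon)\le5\ln(1/\epsilon)$. Hence $\gamma^{3Lm}\ge4^{-R/(1000h)}>\epsilon$, and Theorem~\ref{thm:lower} gives frozen sample complexity at least $m^L$.

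Let $S'=\min\{S,R\}$, so that $\Gamma\le(eR/S')^{S'}$ and $S'/12800\le L\le S'$. Since $R/L\ge6400$, we have $\ln m=\Omega(\ln(eR/L))$ with an absolute constant. Therefore $L\ln m=\Omega(S'\ln(eR/S'))=\Omega(\ln\Gamma)$. \qed

\end{document}
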